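# ON THE MIN ALGORITHM FOR MULTIVARIATE DISCRETE MOMENT PROBLEMS: WORST-CASE LOWER BOUNDS FOR EVERY DUAL SIMPLEX PIVOT RULE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multivariate discrete moment problem (MDMP) is a linear program whose columns are the $N=\prod_{j=1}^s(n_j+1)$ points of a grid. Suppose that the mixed moments of the first variable with each other variable are known up to total order $m$, and the moments of the $j$th variable up to order $m_j$, where $1\le m\le m_j\le n_j$. For objectives with suitable nonnegative divided differences, the Min Algorithm of Mádi-Nagy [*SIAM J. Optim.*, 19 (2009), pp. 1781–1806] lists dual feasible bases from which the dual simplex method can be started. We prove worst-case lower bounds on the number of steps that must follow, valid for every pivot rule. Let $s\ge3$ and $m_j<n_j$, let the first support be generic, and let the others be $\{0,\dots,n_j\}$. Then, from the best basis of the Min Algorithm, $\prod_j(n_j-m_j+1)$ steps can be needed to close even an arbitrarily small prescribed fraction of the gap to the sharp bound. For fixed dimension and moment orders and growing supports, this is $(1-o(1))N$. On $\{0,\dots,n\}^s$, with $n\ge2$ and $s\ge5$, the same holds with $n^{s-4}$ steps for all moment orders, including the multimarginal transportation problem. For arbitrary supports and orders and $s\ge10$, there is an instance that needs more than $2^s/(256s)$ steps to reach the optimum from every basis of the Min Algorithm.

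**Key words.** discrete moment problem, dual simplex method, multivariate Lagrange interpolation, monotone paths, lower bounds

**AMS subject classifications.** 90C05, 90C49, 52B12, 65D05

## 1. Introduction.

### 1.1. Discrete moment problems.

A discrete moment problem asks for the extreme values of an expectation when the support is a known finite set and only some moments of the distribution are available. In one variable, Prékopa [14] described all dual feasible bases of the resulting linear program for higher order convex objectives, and he built a dual method on this description. For several variables, families of dual feasible bases were found by Prékopa [15] and by Mádi-Nagy and Prékopa [12].

Let $s\ge2$, $Z_j=\{z_{j0}<\dots<z_{jn_j}\}$, and $Z=Z_1\times\dots\times Z_s$. Given $f:Z\to\mathbb R$, the minimization form of the multivariate discrete moment problem (MDMP) is

$$
V_{\min}=\min\Big\{\sum_{z\in Z}f(z)\nu_z\ :\ \sum_{z\in Z}z^\alpha\nu_z=\mu_\alpha\ \ (\alpha\in H),\quad \nu\ge0\Big\}. \tag{1.1}
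$$

We work with the moment set introduced by Mádi-Nagy [10],

$$
H=\{ae_1+be_j: a+b\le m,\ 2\le j\le s\}\cup\{ae_j: a\le m_j,\ 1\le j\le s\}. \tag{1.2}
$$

Here $a,b$ are nonnegative integers, the $e_j$ are the unit vectors, and $1\le m\le m_j\le n_j$ throughout. The numbers of rows and columns of (1.1) are

$$
d=1+\sum_{j=1}^s m_j+(s-1)\binom m2,\qquad N=\prod_{j=1}^s(n_j+1).
$$

The case $m=1$, $m_j=n_j$ is the multimarginal transportation problem.

### 1.2. The Min Algorithm as a starting procedure.

The Min Algorithm of [10] produces explicit bases, called *Min bases* below, which are dual feasible whenever certain divided differences of $f$ are nonnegative. Two uses are proposed there. The best Min basis gives a bound directly. A Min basis can also start the dual simplex method, which then improves the bound until it is sharp. The second use is expected to save time because no first phase is needed.

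We ask how quickly the bound can be improved in this way if the pivots are chosen as well as possible. We prove the following.

* Let $s\ge3$, $m_j<n_j$ for all $j$, and $Z_j=\{0,\dots,n_j\}$ for $j\ge2$. For almost every $Z_1$ and every $\gamma\in(0,1)$, there is an instance on which at least
$$\prod_{j=1}^s(n_j-m_j+1)\ \ge\ \Big(1-\sum_{j=1}^s\frac{m_j}{n_j+1}\Big)N$$
steps from the best Min basis are needed to close the fraction $\gamma$ of the gap. For arbitrary $Z_1$ the factor $j=1$ of the product is omitted (Theorem 4.2).
* On $\{0,\dots,n\}^s$, with $n\ge2$ and $s\ge5$, the same holds with $n^{s-4}$ steps for all moment orders (Theorem 4.3).
* For all supports and orders and $s\ge10$, there is an instance satisfying the assumption of [10] on which more than $2^s/(256s)$ steps are needed to reach the optimum from *every* Min basis (Theorem 4.5).

In the first two results all divided differences of $f$ are positive, so requiring more of them to be nonnegative cannot help. The bounds apply even to a rule that knows the optimal basis. With the same knowledge, the primal method can solve the same instances from an artificial basis in $d^{O(\log d)}$ steps (Remark 4.2). A nonsingular transformation of the rows does not affect the bounds. They therefore also hold for the binomial MDMP and for the other polynomial bases studied in [11].

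We know of no earlier lower bound of this kind for the MDMP. The exponential examples that began with Klee and Minty [8] concern particular pivot rules or classes of rules; see Black [4]. Bounds for all rules come from shortest monotone paths, which are studied for other families of polytopes by Blanchard, De Loera, and Louveaux [6] and by Black [5]. For two marginals, Balinski [3] proved the Hirsch bound for the dual transportation polyhedron. For many marginals, Altschuler and Boix-Adserà [2] proved computational hardness results. These do not bound the number of pivots, since a single dual step already involves a search over all $N$ columns.

Our proofs confine the dual method to a polygon with many edges. For an unrestricted linear program this is easy to arrange. Here the matrix is prescribed, the objective must be higher order convex, and the polygon must contain the vertices selected by the Min Algorithm. Two ingredients have earlier sources. Placing digit expansions on a convex curve was used by Kortenkamp et al. [9] to obtain large shadows of 0/1 polytopes. Hyperplanes spanned by 0/1 points whose coefficients are forced to grow exponentially are classical in threshold logic; see Muroga [13] and Alon and Vũ [1].

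Section 2 describes the dual method in terms of interpolation. Section 3 gives a general criterion for long runs. Section 4 constructs the instances, and section 5 contains examples.

## 2. The MDMP and the dual method.

Let $P_H$ be the span of the monomials $z^\alpha$, $\alpha\in H$. Since $m_j\le n_j$, a member of $P_H$ is determined by its values on $Z$. We use the following consequence of (1.2).

**(H)** For fixed $z_1$, every $p\in P_H$ is a sum of univariate polynomials in $z_2,\dots,z_s$ of degrees at most $m_2,\dots,m_s$. For $j\ge2$ and $l\ge1$, the coefficient of $z_j^l$ has degree at most $m-1$ in $z_1$, and it is constant if $l\ge m$.

An *instance* is a pair $(f,\pi)$, where $\pi$ is a distribution on $Z$ that supplies the moments in (1.1). We identify columns with points of $Z$. A *basis* is then a set $B$ of $d$ points on which interpolation from $P_H$ is uniquely solvable. Write $L_Bf$ for the interpolant and
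$$v(B)=E_\pi[L_Bf]$$
for the value of the basis.

A basis is dual feasible exactly when $L_Bf\le f$ on $Z$; see [10, section 2]. In that case $L_Bf$ is a vertex of the dual polyhedron
$$Q(f)=\{p\in P_H:p\le f\text{ on }Z\}.$$
By duality, $V_{\min}$ is the largest value of a dual feasible basis. We call such a basis *optimal* if its value is $V_{\min}$.

**DEFINITION 2.1.** *A run of $k$ steps is a sequence $B_0,\dots,B_k$ of dual feasible bases with nondecreasing values, in which consecutive bases have $d-1$ common points. It closes the fraction $\gamma$ of the gap if*
$$v(B_k)-v(B_0)\ge\gamma\,\big(V_{\min}-v(B_0)\big).$$

Every execution of the dual simplex method on (1.1) is a run, whatever the pivot rule and the treatment of ties. We use the following condition on the objective.

**Assumption 1.** The divided differences of $f$ of order $k$ in $z_j$ are nonnegative for all $j$ and $1\le k\le m_j+1$. Those of order $(k,l)$ in $(z_i,z_j)$ are nonnegative for all $i\ne j$, $1\le k\le m_i$, and $1\le l\le m_j$.

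This implies the assumption of [10], which concerns univariate differences of order $m_j+1$, bivariate differences of total order $m+1$, and mixed second differences. By [10, Theorem 4.2], all Min bases are then dual feasible. A *best* Min basis is one of largest value.

Let $Z^-$ be the set of points at which all but at most one of $z_2,\dots,z_s$ take their smallest values. Define $Z^+$ in the same way with the largest values. We need only three facts about the Min Algorithm. They can be read from its Step 0 and from [10, (3.1)–(3.3) and Theorem 4.1]. We call a Min basis *lower* or *upper* according to whether Step 0 uses [10, (4.7)] or [10, (4.8)].

* **(M1)** A lower basis lies in $Z^-$. It contains $m_1+1$ points at which all of $z_2,\dots,z_s$ take their smallest values.
* **(M2)** An upper basis lies in $Z^+$. It contains $(z_{1n_1},\dots,z_{sn_s})$.
* **(M3)** The set $B^\circ=\{(z_{1\alpha_1},\dots,z_{s\alpha_s}):\alpha\in H\}$ is a lower basis.

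We close the section with two lemmas on divided differences. Put
$$
O_j=\{z_{j0},\dots,z_{j(m_j-1)}\},\qquad \varphi_j(z)=\prod_{a\in O_j}\frac{z-a}{z_{jn_j}-a}.
$$
The function $\varphi_j$ maps $Z_j$ into $[0,1]$, vanishes exactly on $O_j$, and equals $1$ at $z_{jn_j}$. A polynomial of degree at most $m_j$ that is constant on $O_j$ is an affine function of $\varphi_j$.

**LEMMA 2.1.** *All divided differences of $\varphi_j$ on $Z_j$ are nonnegative. One of order $k\le m_j$ vanishes only if all its nodes lie in $O_j$.*

*Proof.* Differences of order $m_j$ are positive, and those of higher order vanish. We proceed by downward induction on $k<m_j$. Since differences of order $k+1$ are nonnegative, lowering a node does not increase a difference of order $k$. Hence a difference of order $k$ with largest node $z$ is at least
$$
[z_{j0},\dots,z_{j(k-1)},z;\varphi_j]=\varphi_j(z)\Big/\prod_{i<k}(z-z_{ji}).
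$$
This is nonnegative, and it is positive unless $z\in O_j$. $\square$

**LEMMA 2.2.** *Let $G\in C^k(\mathbb R^n)$ have nonnegative partial derivatives of orders $0,\dots,k$. Let $g=(g_1,\dots,g_n)$ consist of functions on a finite grid whose divided differences of positive total order are nonnegative. Then $G(g)$ has nonnegative divided differences of total orders $0,\dots,k$.*

*Proof.* We use induction on $k$, the case $k=0$ being clear. Fix a variable $z_j$ and a node $a$. On the grid with this node removed,
$$
[a,z_j;G(g)]=\sum_{i=1}^n[a,z_j;g_i]\;G_i\big(g,\,g|_{z_j=a}\big),
\qquad
G_i(x,x')=\int_0^1\partial_iG\big(\lambda x+(1-\lambda)x'\big)\,d\lambda .
$$
The first factor of each term has nonnegative divided differences of all orders. By induction, the second has nonnegative differences up to total order $k-1$. By the Leibniz formula, so does the sum. Every difference of $G(g)$ of total order between $1$ and $k$ is a difference of order at most $k-1$ of such a sum. $\square$

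We apply this with $G(x)=x_+^r$, where $x_+=\max(x,0)$, and $k=r-1$.

## 3. A theorem on runs of the dual method.

Let $u,w\in P_H$ be linearly independent and let $f_0:Z\to\mathbb R$. Let $r\ge2$ be an integer and let $0<t_1<\dots<t_\Lambda<T$. Define
$$
q_t=rt^{r-1}w+(r-1)t^ru,\qquad F=Q(f_0)\cap\operatorname{span}(u,w).
$$
We impose three conditions.

* **(T1)** There is a set $Y\subset Z$ on which $f_0$ vanishes and such that the members of $P_H$ vanishing on $Y$ are exactly those of $\operatorname{span}(u,w)$.
* **(T2)** We have $q_t\le f_0$ on $Z$ for $0\le t\le T$.
* **(T3)** For each $i$ there is a point $z^i\in Z$ with $u(z^i)<0$, $w(z^i)=t_i|u(z^i)|$, and $f_0(z^i)=t_i^r|u(z^i)|$.

Since $d\ge3$, the set $Y$ is not empty.

**THEOREM 3.1.** *Assume* (T1)–(T3), *and let $1\le k\le\Lambda$. There is a distribution $\pi_0$ such that the following hold for every instance $(f,\pi)$ sufficiently close to $(f_0,\pi_0)$.*

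(a) *If $B$ and $B'$ are dual feasible, $L_Bf_0\in F$, and $L_{B'}f_0\notin F$, then $v(B')<v(B)$.*

(b) *If $L_Bf_0\in\{q_0,q_T\}$, then every run from $B$ to an optimal basis has at least $\min(k,\Lambda-k+1)$ steps.*

(c) *Suppose that $u\le0$ on $Z$, $k=\Lambda\ge2$, and $L_Bf_0=0$. Then a run from $B$ with fewer than $\Lambda$ steps neither reaches an optimal basis nor closes the fraction*
$$\theta=r\,(t_{\Lambda-1}/t_\Lambda)^{r-1}$$
*of the gap.*

We identify $\xi w+\eta u$ with the point $(\xi,\eta)$ of the plane and first describe $F$.

**LEMMA 3.2.** *The polyhedron $F$ is two-dimensional. Each set*
$$E_i=\{p\in F:p(z^i)=f_0(z^i)\}$$
*is an edge of $F$ with $q_{t_i}$ in its relative interior. These edges occur from left to right on the lower boundary of $F$. If $C$ is the part of that boundary consisting of $E_1$, $E_\Lambda$, and everything between them, then $q_0,q_T\notin C$.*

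*Proof of Lemma* 3.2. By (T2), $F$ contains the strictly convex arc $(rt^{r-1},(r-1)t^r)$, $0\le t\le T$. By (T3), the constraint at $z^i$ is
$$
\eta\ge t_i\xi-t_i^r. \tag{3.1}
$$
Its boundary line is tangent to the arc at $q_{t_i}$. This is a smooth interior point of the arc, so $F$ has no other supporting line there. Hence $q_{t_i}$ lies in the relative interior of an edge, namely $E_i$. The slopes $t_i$ determine the order of these edges.

The points $q_0,q_T$ lie on none of these tangents. Their $\xi$-coordinates also lie outside $[rt_1^{r-1},rt_\Lambda^{r-1}]$. Thus they are not in $C$. $\square$

*Proof of Theorem* 3.1. Let $\mathcal B$ be the finite set of bases that are dual feasible for $f_0$, and write $p_B=L_Bf_0$. Let $\pi_0$ spread mass $1-\varepsilon$ uniformly over $Y$ and put mass $\varepsilon$ at $z^k$. For the instance $(f_0,\pi_0)$, the value of $B\in\mathcal B$ is
$$
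v_0(B)=\frac{1-\varepsilon}{|Y|}\sum_{z\in Y}p_B(z)+\varepsilon\,p_B(z^k). \tag{3.2}
$$
We have $p_B\le0$ on $Y$. By (T1), the sum in (3.2) is zero if $p_B\in F$ and negative otherwise. We can therefore fix $\varepsilon\in(0,1)$ so small that
$$
v_0(B')<v_0(B)\qquad(B,B'\in\mathcal B,\ p_B\in F,\ p_{B'}\notin F). \tag{3.3}
$$

The primal solution $\pi_0$ and the dual solution $q_{t_k}$ both have value $V_0=\varepsilon f_0(z^k)$, so this is the optimum. By (3.2),
$$
v_0(B)<V_0\qquad(B\in\mathcal B,\ p_B\notin E_k). \tag{3.4}
$$

For part (c) we need one more inequality. If $(\xi,\eta)\in F$ and $\xi\le rt_{\Lambda-1}^{r-1}$, then (3.1) gives
$$
\xi t_\Lambda-\eta\le\xi(t_\Lambda-t_{\Lambda-1})+t_{\Lambda-1}^r<rt_{\Lambda-1}^{r-1}t_\Lambda=\theta t_\Lambda^r.
$$
Multiply by $\varepsilon|u(z^\Lambda)|$. If $k=\Lambda$, $p_B=0$, and $p_{B'}$ is such a point $(\xi,\eta)$, we obtain
$$
v_0(B')-v_0(B)<\theta\,\big(V_0-v_0(B)\big). \tag{3.5}
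$$

Now let $(f,\pi)$ be close to $(f_0,\pi_0)$. Dual infeasibility of a basis is an open condition, so every basis that is dual feasible for $f$ belongs to $\mathcal B$. Each $v(B)$ is continuous in $(f,\pi)$. So is $V_{\min}$: it is 1-Lipschitz in $f$ for the maximum norm, and for $f=f_0$ it is a maximum of finitely many linear functions of $\pi$. Hence the finitely many strict inequalities (3.3)–(3.5) remain valid with $v,V_{\min}$ in place of $v_0,V_0$. This proves (a).

Consider a run $B_0,B_1,\dots$ with $p_{B_0}\in F$. By (a), every $p_{B_i}$ lies in $F$. These polynomials are vertices of $Q(f_0)$, and two consecutive ones share $d-1$ independent tight constraints. They are therefore equal or joined by an edge of $Q(f_0)$, which is then an edge of $F$. Thus *the run induces a walk on the boundary of $F$ that traverses at most one edge per step*. By (3.4), an optimal basis is reached only when this walk is on $E_k$.

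If the walk starts at $q_0$ or $q_T$, it needs at least one step to enter $C$. Before it reaches $E_k$, it must traverse all of $E_1,\dots,E_{k-1}$ or all of $E_\Lambda,\dots,E_{k+1}$. This proves (b).

If $u\le0$ on $Z$, then $F$ is unbounded in the direction of increasing $\eta$. Its boundary is a path along which $\xi$ is nondecreasing, and the origin precedes $C$ on this path. The right end of $E_{\Lambda-1}$ is therefore at least $\Lambda$ edges from the origin. After fewer than $\Lambda$ steps the walk is at a vertex with $\xi\le rt_{\Lambda-1}^{r-1}$. This vertex is not on $E_\Lambda$, and (3.5) applies to it. This proves (c). $\square$

The conclusions hold on a whole neighborhood. We may thus take $\pi$ positive at every point of $Z$. We may also add to $f_0$ a small positive multiple of $e^{z_1+\dots+z_s}$, which makes every nonnegative divided difference positive. In particular, the instances obtained below contain a nonempty open set, and they can be chosen nondegenerate.

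## 4. Lower bounds for the MDMP with the set $H$ (1.2).

To use Theorem 3.1 we need a polynomial $w$ that has many different values and yet is determined by its zeros. Call a polynomial *separable* if it has the form $\sum_{j=2}^sp_j(z_j)$ with $\deg p_j\le m_j$.

**DEFINITION 4.1.** *A counter is a separable polynomial $w=\sum_{j=2}^sw_j(z_j)-\beta$, with $w_j(z_{j0})=0$ and $\beta>0$, that has the following properties on $Z_2\times\dots\times Z_s$.*

* **(C1)** *Each $w_j$ has nonnegative divided differences of all orders, and $w_j(z_{jm_j})\le\beta$.*
* **(C2)** *Every separable polynomial that vanishes at the zeros of $w$ is a scalar multiple of $w$.*
* **(C3)** *Some $w_j$ has degree at least $m$, and $w$ takes at least two positive values.*

We pair a counter with
$$
u(z_1)=-\prod_{i=0}^{m_1-1}\big(z_{1(n_1-i)}-z_1\big). \tag{4.1}
$$
This polynomial vanishes at the $m_1$ largest points of $Z_1$ and is negative at the other $n_1-m_1+1$ points.

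**LEMMA 4.1.** *Let $w$ be a counter, and let $\Lambda$ be the number of different ratios $w/|u|$ at the points of $Z$ with $w>0>u$. For every $\gamma\in(0,1)$ there is an instance, with all divided differences of $f$ positive, on which every run from a best Min basis needs at least $\Lambda$ steps to close the fraction $\gamma$ of the gap. The same holds for runs from any basis contained in $\{w\le0\}$.*

*Proof.* Let $t_1<\dots<t_\Lambda$ be the ratios; note that $\Lambda\ge2$ by (C3). Fix $T>t_\Lambda$. Choose $r>\sum_j n_j$ so large that $r(t_{\Lambda-1}/t_\Lambda)^{r-1}\le\gamma$. Put
$$
f_0(z)=h(z_1)\,w_+^r, \tag{4.2}
$$
where $h=|u|^{1-r}$ at the points with $u<0$.

To the left of the zeros of $u$, the function $|u|^{1-r}$ and all its derivatives are positive. We define $h$ at the zeros of $u$ one at a time, in increasing order. The largest node has a positive coefficient in a divided difference, so sufficiently large values keep all differences of $h$ positive. We also take these values so large that $h\,w^{r-1}\ge rT^{r-1}$ whenever $u=0$ and $w>0$. By Lemma 2.2, all divided differences of $f_0$ are nonnegative.

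Condition (T3) is immediate. Where $u<0$, condition (T2) follows from the tangent inequality
$$
x_+^r\ge rt^{r-1}x-(r-1)t^r\qquad(x\in\mathbb R,\ t\ge0) \tag{4.3}
$$
with $x=w/|u|$. Where $u=0$, it follows from the choice of $h$.

For (T1), take $Y=\{z\in Z:u=w=0\}$, and let $p\in P_H$ vanish on $Y$. For each zero $\tau$ of $u$, property (C2) gives $p(\tau,\cdot)=\xi(\tau)w$. Compare the leading coefficients in a variable $z_j$ with $\deg w_j\ge m$. By (H), $\xi(\tau)=\xi$ does not depend on $\tau$. Thus $p-\xi w$ vanishes identically for $m_1$ values of $z_1$. By (H), its coefficients of $z_j^l$, for $j\ge2$ and $l\ge1$, are zero. What remains is a polynomial in $z_1$ of degree at most $m_1$ that vanishes at the zeros of $u$, so it is a scalar multiple of $u$.

Apply Theorem 3.1 with $k=\Lambda$, choosing $f$ with positive divided differences. A basis $B$ in $\{w\le0\}$ has $L_Bf_0=0$, so part (c) applies to it. By (C1), $B^\circ$ is such a basis. By part (a), any best Min basis $B$ therefore satisfies $L_Bf_0=\xi w+\eta u\in F$. It remains to show that $\xi=\eta=0$.

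Suppose that $B$ is an upper basis. Interpolation at the largest point of $Z$ gives $\xi=h(z_{1n_1})(\max w)^{r-1}$. Then $\xi w+\eta u>f_0$ at a point with $z_1=z_{1n_1}$ and $0<w<\max w$, a contradiction. Hence $B$ is a lower basis. By (M1), the polynomial $-\xi\beta+\eta u(z_1)$ has $m_1+1$ zeros, so $\xi=\eta=0$. $\square$

Our first counter is a mixed radix expansion whose digits are binomial coefficients.

**THEOREM 4.2.** *Let $s\ge3$, $m_j<n_j$ for all $j$, and $Z_j=\{0,\dots,n_j\}$ for $j\ge2$. Let $\gamma\in(0,1)$. For every $Z_1$ there is an instance, with all divided differences of $f$ positive, on which every run from a best Min basis needs at least*
$$\prod_{j=2}^s(n_j-m_j+1)$$
*steps to close the fraction $\gamma$ of the gap. For almost every choice of the points of $Z_1$, the product may be taken over $j=1,\dots,s$.*

*Proof.* Put $a_2=1$ and $a_{j+1}=a_j\binom{n_j}{m_j}$, and let
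$$
w=\sum_{j=2}^sa_j\binom{z_j}{m_j}-\beta,\qquad\beta=a_3+\dots+a_s .
$$
Each $\binom{z_j}{m_j}$ is a positive multiple of $\varphi_j$, and $a_j\le\beta$. This gives (C1).

For each $k=2,\dots,s$, the polynomial $w$ vanishes at the points
$$
z_j=n_j\ \ (j<k),\qquad z_k\in O_k,\qquad z_j=m_j\ \ (j>k), \tag{4.4}
$$
because the sum there is $(a_3+\dots+a_k)+(a_{k+1}+\dots+a_s)$. Let a separable $p$ vanish at these points. Varying $z_k$ within $O_k$ shows that $p=\sum_jc_j\binom{z_j}{m_j}-c$. Comparing (4.4) for $k$ and $k+1$ gives $c_{k+1}=c_k\binom{n_k}{m_k}$. Hence $p=c_2w$, which proves (C2).

For $m_j\le z_j\le n_j$, the digits $\binom{z_j}{m_j}-1$ are distinct integers in $[0,\binom{n_j}{m_j}-1]$. Moreover,
$$w=1+\sum_{j=2}^s a_j\Big(\binom{z_j}{m_j}-1\Big).$$
By uniqueness of mixed radix expansions, $w$ has at least $\prod_{j\ge2}(n_j-m_j+1)$ positive values. Thus (C3) holds. Taking $z_1=z_{10}$ gives as many different ratios $w/|u|$.

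An equality between two positive ratios with different values of $z_1$ is a nontrivial polynomial equation in the points of $Z_1$. For almost every $Z_1$, none of these finitely many equations holds, and the count is multiplied by $n_1-m_1+1$. Lemma 4.1 completes the proof. $\square$

**Remark 4.1.** When a run traverses $E_i$, one of the $d-1$ columns that it retains has $(u,w)\ne(0,0)$, since the columns with $u=w=0$ have rank at most $d-2$. The constraint of this column defines the line of $E_i$, so different edges require different columns. For generic $Z_1$, fixed $s$ and $m_j$, and $\min_j n_j\to\infty$, the dual method must therefore pass all but $o(N)$ of the columns through the basis to solve the instance of Theorem 4.2.

Theorem 4.2 is weak when the marginal distributions are almost completely known. The next counter works for all moment orders.

**THEOREM 4.3.** *Let $s\ge5$, $n\ge2$, and $Z_j=\{0,\dots,n\}$ for $j\ge2$. Let $\gamma\in(0,1)$. There is an instance, with all divided differences of $f$ positive, on which every run from a best Min basis, or from any lower Min basis, needs at least $n^{s-4}$ steps to close the fraction $\gamma$ of the gap.*

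*Proof.* Put $k=s-4$ and rename $z_2,\dots,z_s$ as $x_0,\dots,x_k,y_0,y_1$. For $e=0,1$, let $A_e$ be the sum of $n^{i-1}$ over the indices $1\le i\le k$ with $i\equiv e\pmod 2$. Define
$$
w=\varphi_2(x_0)+\sum_{i=1}^kn^{i-1}x_i+A_0y_0+A_1y_1-\beta,\qquad\beta=n(A_0+A_1).
$$
No single term exceeds $\beta$ on the grid. Hence (C1) holds and $Z^-\subset\{w\le0\}$. With $x_0=y_0=y_1=n$, base $n$ expansion shows that $w$ takes the values $1,\dots,n^k$. Since $\deg\varphi_2\ge m$, we also have (C3).

For any $b_0,b_1\in\{0,\dots,n\}$, the polynomial $w$ vanishes at
$$
x_0\in O_2,\qquad x_i=b_{i\bmod2}\ \ (1\le i\le k),\qquad y_e=n-b_e\ \ (e=0,1). \tag{4.5}
$$
Let a separable $p$ vanish at all zeros of $w$, and let $p_i$ be its term in $x_i$. Varying $x_0$ gives $p_0=c\varphi_2+\text{const}$.

Let $0\le a<n$. In a point (4.5) with $x_1=a+1$, replacing $(x_0,x_1)$ by $(n,a)$ gives another zero. Thus
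$$p_1(a+1)-p_1(a)=c.$$
For $i\ge2$, in a point (4.5) with $(x_{i-1},x_i)=(n,a)$, replacing this pair by $(0,a+1)$ gives another zero. Thus
$$p_i(a+1)-p_i(a)=p_{i-1}(n)-p_{i-1}(0).$$
By induction, $p_i$ is linear with slope $cn^{i-1}$ for $i\ge1$. Consequently $p-cw$ depends only on $(y_0,y_1)$. Every value of this pair occurs in (4.5), so $p=cw$. This proves (C2), and Lemma 4.1 applies. $\square$

The preceding theorems leave open whether a Min basis of smaller value could be a better start. We now place all Min bases on the same polygon. For this purpose we make $f_0$ equal to $q_0$ on $Z^-$ and to $q_T$ on $Z^+$.

**LEMMA 4.4.** *Let $\ell(x)=\sum_{j=4}^sa_jx_j-\beta$, where $\beta>0$, $0\le a_j\le\beta$, and $\sum_ja_j\ge2\beta$. Suppose that every affine function vanishing at the 0/1 zeros of $\ell$ is a scalar multiple of $\ell$. Let*
$$w(z)=\ell\big(\varphi_4(z_4),\dots,\varphi_s(z_s)\big)$$
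*take $\Lambda$ positive values on $Z$. Then there is an instance satisfying Assumption* 1 *on which every run to an optimal basis, from a basis contained in $Z^-$ or contained in $Z^+$, has at least $\Lambda/2$ steps.*

*Proof.* Write $x_j=\varphi_j(z_j)$ for $j\ge2$. In place of (4.1) we now use
$$u=x_2+x_3-1.$$
Let $t_1<\dots<t_\Lambda$ be the positive values of $w$. Put $r=2\max_jm_j+1$, $K=rT^{r-1}$, and $M=(r-1)T^r$, where $T>t_\Lambda$ will be large. Let
$$W=E\big[\ell(X_4,\dots,X_s)_+\big],$$
where the $X_j$ are independent 0/1 variables with means $x_j$. Then $W$ is multilinear in $x_4,\dots,x_s$, and $W\ge w_+$ by Jensen's inequality. Define
$$
D=KW-w_+^r,\qquad f_0=KW-(1-x_2)(1-x_3)D+Mx_2x_3. \tag{4.6}
$$
This function is bilinear in $(x_2,x_3)$. Its values at $(0,0)$, $(1,0)$, $(0,1)$, $(1,1)$ are
$$
w_+^r,\qquad KW,\qquad KW,\qquad KW+M. \tag{4.7}
$$

*Step* 1: *Assumption* 1 *holds for $f_0$.* Differences involving $z_1$ vanish. The function $\ell_+$ is nondecreasing and supermodular, so the first and mixed second partial derivatives of $W$ are nonnegative on the unit cube. A divided difference of $W$ in one or two of $z_4,\dots,z_s$ is such a derivative multiplied by divided differences of the corresponding $\varphi_j$. It is nonnegative by Lemma 2.1. Lemma 2.2 treats $w_+^r$. By (4.7), the required differences of $f_0$ in $z_4,\dots,z_s$ are nonnegative.

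We claim that, for large $T$, the function $D$ and its differences of orders $1,\dots,m_j$ in each $z_j$, $j\ge4$, are nonnegative. For $D$ itself this follows from $W\ge w_+$. There are finitely many differences, so it suffices to show that whenever one of them vanishes for $W$, it also vanishes for $w_+^r$.

By Lemma 2.1, it vanishes for $W$ only if all nodes lie in $O_j$ or $\partial W/\partial x_j=0$. If all nodes lie in $O_j$, or if $a_j=0$, then $w$ is constant on the nodes. Otherwise, round every nonzero $x_i$, $i\ne j$, up to $1$. This outcome of the $X_i$ has positive probability. Hence $\partial W/\partial x_j=0$ forces $\ell\le0$ at this outcome with $X_j=1$. It follows that $w\le0$ at all the nodes. The claim is proved.

Now
$$\frac{\partial f_0}{\partial x_2}=(1-x_3)D+Mx_3.$$
Together with the claim and Lemma 2.1, this settles the differences in $z_2$ alone and in $(z_2,z_j)$ for $j\ge4$. The variable $z_3$ is symmetric. Finally,
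$$\frac{\partial^2f_0}{\partial x_2\partial x_3}=M-D\ge M-KW,$$
which is nonnegative for large $T$ because $M/K\to\infty$.

*Step* 2: *conditions* (T1)–(T3) *hold.* It suffices to check (T2) at the four corners in (4.7). There it follows from (4.3), $W\ge w_+$, and $t\le T$. The points with $x_2=x_3=0$ give (T3).

Let $Y$ consist of the points with $u=w=0$ and $x_2,\dots,x_s\in\{0,1\}$, the coordinate $z_1$ being arbitrary. Then $f_0=0$ on $Y$. Each $x_j$ is zero somewhere on $Y$. For $j=2,3$ this is clear. For $j\ge4$, failure would make $x_j-1$ a multiple of $\ell$, contrary to $\sum_i a_i\ge2\beta$.

Let $p\in P_H$ vanish on $Y$, and fix $z_1=\tau\in Z_1$. Varying each $z_j$ within $O_j$ shows that $p(\tau,\cdot)$ is affine in $x_2,\dots,x_s$. It vanishes on the product of the line $x_2+x_3=1$ and the hyperplane $\ell=0$, since both are spanned by their 0/1 points. Thus
$$p(\tau,\cdot)=\xi(\tau)w+\eta(\tau)u.$$
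By (H), the coefficients of $z_j^{m_j}$ do not depend on $\tau$. Hence $\xi$ and $\eta$ are constant, and (T1) follows.

*Step* 3: *the starting bases.* On $Z^-$ we have $x_2x_3=0$, and $W=w_+=0$ because $a_j\le\beta$. Thus $f_0=0=q_0$ there.

On $Z^+$ we have $(1-x_2)(1-x_3)=0$, so $x_2x_3=u$. Also $W=w$, because $\sum_{i\ne j}a_i\ge\beta$ for every $j$. Thus $f_0=Kw+Mu=q_T$ there.

Every basis under consideration therefore has $L_Bf_0\in\{q_0,q_T\}$. Apply Theorem 3.1(b) with $k=\lceil\Lambda/2\rceil$. $\square$

**THEOREM 4.5.** (a) *Let $s\ge10$, and let the supports and moment orders be arbitrary. There is an instance satisfying Assumption* 1 *on which every run from any Min basis to an optimal basis has more than $2^s/(256s)$ steps.*

(b) *Let $s\ge5$. For almost every choice of the support points, there is an instance satisfying Assumption* 1 *on which every such run has at least $\frac12\prod_{j=4}^{s-1}(n_j-m_j)$ steps.*

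*Proof.* (a) Put $\sigma=s-3$, $\rho=\lceil\log_2\sigma\rceil+1$, and $k=\sigma-\rho+1$. Since $\sigma\ge7$, we have $k\ge\rho$. Define
$$
b_1=1,\qquad b_i=b_{i-1}+\dots+b_{i-\rho}\quad(2\le i\le k),
$$
where $b_i=0$ for $i\le0$, and let $\beta=b_k$. We regard the $\sigma$ variables of $\ell$ as items, with their coefficients as weights. There are $k$ *main items*, of weights $b_1,\dots,b_k$. For each $k-\rho<i<k$ there is also a *companion* of item $i$, of weight $\beta-b_i$. All weights lie in $[0,\beta]$, and the main weights alone add up to at least $2\beta$.

For $k-\rho<i\le k$, start with item $i$ and its companion, or with item $k$ alone. This set has weight $\beta$. As long as its lowest main item $i'$ is at least $2$, replace that item by the main items $\max(1,i'-\rho),\dots,i'-1$. The weight remains $\beta$. The starting indices represent all residues modulo $\rho$, so every $i'\in\{2,\dots,k\}$ is replaced in one of these sequences.

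Suppose that an affine function vanishes on all these sets. Its main coefficients then satisfy the recurrence of the $b_i$, so they equal $cb_i$ for some $c$. The set $\{k\}$ shows that its constant term is $-c\beta$. The other starting sets show that its companion coefficients are $c(\beta-b_i)$. Hence the function is $c\ell$.

Since $b_i\le b_1+\dots+b_{i-1}$ for $i\ge2$, the subset sums of $b_1,\dots,b_{k-1}$ include all of $1,\dots,b_k$. Adding item $k$ shows that these are values of $w$, so $\Lambda\ge b_k$.

The number $b_k$ counts the compositions of $k-1$ into parts of size at most $\rho$. Equivalently, it counts the binary strings of length $k-2$ without $\rho$ consecutive zeros. By the union bound, these form a fraction at least $1-\sigma2^{-\rho}\ge\frac12$ of all strings. Since $2^\rho<4\sigma$,
$$
\Lambda\ge2^{k-3}=2^{\sigma-\rho-2}>\frac{2^\sigma}{16\sigma}>\frac{2^s}{128s}.
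$$
Lemma 4.4, (M1), and (M2) give the assertion.

(b) Take $\ell=x_4+\dots+x_s-1$. Its zero hyperplane is spanned by the unit vectors, so Lemma 4.4 applies. Set $z_s=z_{sn_s}$, and for $4\le j<s$ choose $z_j=z_{ji}$ with $m_j\le i<n_j$. All the resulting values of $w$ are positive. An equality between two of them is a nontrivial rational equation in the support points, since such a node $z_{ji}$ enters only through $\varphi_j(z_{ji})$. Hence they are all different for almost every choice of supports. $\square$

**Remark 4.2.** The obstruction is specific to the dual method. Choose $\pi$ generically in any of the instances above, and let $B^*$ be a primal feasible optimal basis. Start the primal method from $d$ artificial columns with generic positive costs, and use no original columns except those of $B^*$. This first phase takes place on a simple polyhedron of dimension at most $d$ with at most $2d$ facets. Its unique optimum is $B^*$.

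The monotone form of the Kalai–Kleitman bound [7], [16, Theorem 3.10] states that, in a pointed polyhedron of dimension $d$ with $n$ facets, every vertex has a monotone path of length $n^{O(\log d)}$ to the optimum of a generic bounded objective. Hence $d^{O(\log d)}$ primal steps suffice, however large the supports are. This is an existence statement and does not supply a pivot rule.

## 5. Numerical examples.

The first example shows the polygon of section 3 in a case that can be checked by hand. The second evaluates the bounds of section 4.

*Example* 5.1. Let $s=3$, $m=m_j=1$, $Z_1=\{0,1\}$, and $Z_2=Z_3=\{0,1,2\}$. The counter of Theorem 4.2 and the polynomial (4.1) are
$$w=z_2+2z_3-2,\qquad u=z_1-1,$$
so $Y=\{(1,2,0),(1,0,1)\}$. To keep the numbers small, take $r=2$, $T=5$, and
$$f_0=(1+9z_1)\,w_+^2.$$
This function is nondecreasing, supermodular, and convex in each variable, which is Assumption 1 for these orders. The ratios $t_i$ are $1,2,3,4$, and the vertices of $F$ are
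$$(0,0),\quad(1,0),\quad(3,2),\quad(5,6),\quad(7,12),\quad(10,24).$$
Put a small mass $\varepsilon$ at $(0,2,2)$ and divide the rest equally between the points of $Y$. Every run from $B^\circ$ to an optimal basis visits the first five vertices in this order. The corresponding bounds are $0$, $4\varepsilon$, $10\varepsilon$, $14\varepsilon$, and $16\varepsilon=V_{\min}$.

*Example* 5.2. The following table gives the number of steps that every pivot rule needs on a suitable instance. The supports are $\{0,\dots,n_j\}$, except that $Z_1$ is generic in the second row.

| $s$ | $n_j$ | $m$ | $m_j$ | Rows | Columns | Start | Steps at least | Theorem |
|---|---|---|---|---|---|---|---|---|
| 10 | 99 | 3 | 3 | 58 | $10^{20}$ | best Min basis | $7.6\cdot10^{17}$ | 4.2 |
| 10 | 99 | 3 | 3 | 58 | $10^{20}$ | best Min basis | $7.3\cdot10^{19}$ | 4.2 |
| 20 | 9 | 3 | 9 | 238 | $10^{20}$ | best or any lower basis | $1.8\cdot10^{15}$ | 4.3 |
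| 60 | 1 | 1 | 1 | 61 | $2^{60}$ | any Min basis | $7.5\cdot10^{13}$ | 4.5(a) |

These are worst-case figures. The objectives are constructed for the purpose, and the distributions put almost all their mass on $Y$. The results do not decide how the dual method behaves for typical moments, or for the particular objective used in [10] to bound the probability of a union.
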